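# How many repeated measurements does the simple Laplace predictor need? A threshold for squared exponential Gaussian process regression under localization uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simple Laplace predictor is Gaussian process regression evaluated at the posterior mode of the uncertain sensor positions. We determine how many measurements per sensor it needs in a growing network. We assume an isotropic squared exponential covariance, isotropic Gaussian positions and errors, and a global or nearly global mode. Let $q$ sensors take $r\le q$ measurements each, and let $k=\lfloor\log q/\log\log q\rfloor$. In every dimension and for almost every field, the prediction at a random target is consistent if $r/k^2\to\infty$ and inconsistent if $r/k^2\to0$. In the latter case, the squared error averaged over the target grows as $q^{1-o(1)}$. For bounded $r$, the prediction itself diverges in probability. In contrast, regression at positions estimated without the field readings has bounded mean square error throughout.**

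## I. Introduction

A sensor network that maps a physical field seldom knows exactly where its readings were taken. Bayesian prediction then requires an integral over all the sensor positions, and an inexpensive substitute is to use their posterior mode.

Jadaliha, Xu, Choi, Johnson and Li [1] studied this problem for $q$ sensors that repeat their measurements, collecting $n$ in total. Their simple Laplace predictor applies Gaussian process regression at the mode. For fixed $q$ and under regularity conditions, it is within $O(n^{-1})$ of the posterior predictive mean [1, Thm. 7]. Their examples use one or two measurements per sensor, and there the predictor improves on two quick-and-dirty solutions (QDS). We ask how far its validity extends when $q$ grows.

Other theory for location errors treats adjusted kriging [2]–[4], contraction of the full posterior [5], and small-noise expansions for a fixed number of observations [6]. Cervone and Pillai [3] observed that the posterior of the positions is often multimodal. They also showed that unadjusted kriging without a nugget can have unbounded error when two sites merge. Our model has a positive nugget.

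Maximizing over many nuisance parameters is known to cause inconsistency [7], and Laplace approximations are known to deteriorate with dimension [8]. The closest results that we know concern parametric orthogonal regression, whose asymptotic bias vanishes with the error variance [9], [10]. Overfitting is a recognized risk when latent Gaussian process inputs are optimized [11], and curves that minimize distance to data tend to fill space [12], [13]. To our knowledge, neither a divergence rate nor a threshold on the number of repetitions was known for the predictor of [1].

We obtain both. Under the isotropic Gaussian model of Section III, let each sensor take $r\le q$ measurements, and put $k=\lfloor\log q/\log\log q\rfloor$. The following statements hold in every dimension, for almost every field, and for any nearly global mode.

- If $r=o(k^2)$, the predictor is inconsistent, and its squared error averaged over a Gaussian target is $q^{1-o(1)}$ (Theorem 10).
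- If $r=o(k^2/(\log k)^6)$, then $\sqrt r$ times the absolute error at that target tends to infinity in probability (Theorem 11). For bounded $r$, the prediction therefore diverges at typical locations.
- If $r/k^2\to\infty$, the error at the target is $O_p(r^{-1/2})$ (Theorem 12).

The threshold has a geometric explanation. The mode nearly minimizes the distance from the data to the graph of the predictor. Following the true field leaves distances of order $r^{-1/2}$. The prior also permits a graph that sweeps through all relevant heights about $k$ times, which leaves distances of order $1/k$. The main task is to show that every nearly optimal graph then has large amplitude, although the optimal graph is unknown.

Section II collects tools, and Section III specifies the model. Section IV reduces the mode to a distance problem, for which Section V constructs competitors. Section VI proves the main results.

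We write $|\cdot|$ for the Euclidean norm, $B(u,\rho)$ for a closed ball, and $B_\rho=B(0,\rho)$. For a multi-index, $|\alpha|$ is the sum of its entries. Constants $c,C>0$ may depend on the dimension, the hyperparameters and the field, but not on $q$ or $r$. All estimates are for large $q$, and "w.h.p." means with probability tending to one over the data. We often use $k^k=q^{1+o(1)}$ and $(C\log k)^{O(k)}=q^{o(1)}$.

## II. Preliminaries

### A. The Squared Exponential Covariance

Let $\mathcal K(u,u')=\sigma^2e^{-|u-u'|^2/(2\ell^2)}$ on $\mathbb R^d$, where $\ell$ lies in a fixed compact subset of $(0,\infty)$. Put $w(u)=e^{-|u|^2/(2\ell^2)}$. The functions $e_\alpha(u)=\sigma w(u)u^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of $\mathcal K$ [14]. Its norm therefore satisfies

$$\Big\|w\sum_\alpha p_\alpha u^\alpha\Big\|^2=\sigma^{-2}\sum_\alpha p_\alpha^2\ell^{2|\alpha|}\alpha!.\tag{1}$$

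We also have $|G(u)|\le\sigma\|G\|$ and

$$\sum_{|\alpha|=j}e_\alpha(u)^2=\sigma^2e^{-t}t^j/j!,\qquad t=|u|^2/\ell^2.\tag{2}$$

*Definition 1:* A field $F=\sum c_\alpha e_\alpha$ is *admissible* if $|c_\alpha|\le C(1+|\alpha|)$ and $|\nabla F(u)|\le C(1+|u|)$ for some $C$.

Almost every path of $\mathcal{GP}(0,\mathcal K)$ is admissible by the Borel–Cantelli lemma. Indeed, the $c_\alpha$ are standard normal, and the suprema of $|\nabla F|$ over unit cubes share a distribution with all moments finite. Rescaling $u$ and $\ell$ together leaves the $c_\alpha$ unchanged.

For $G=w\varphi$ with $\varphi$ entire, let $\Pi_NG$ be $w$ times the sum of the Taylor terms of $\varphi$ of degree at most $N$.

*Lemma 2:* Suppose that $|\varphi(z)|\le Ae^{C_0|z|^2}$ on $\mathbb C^d$. For integers $N\ge1$ and $|u|\le\sqrt N/2$,

$$|G(u)-\Pi_NG(u)|\le A\big(e^{C_0}|u|/\sqrt N\big)^N.$$

*Proof:* Apply Cauchy's estimate to $t\mapsto\varphi(tu)$ on $|t|=\sqrt N/|u|$. The term of degree $j$ is at most $Ae^{C_0N}(|u|/\sqrt N)^j$ in modulus. Sum over $j>N$. ∎

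By Cauchy–Schwarz, the lemma applies to $G\in\mathcal H$ with $A=\sigma\|G\|$. It applies to admissible fields with $A=\sigma(\sum c_\alpha^22^{-|\alpha|})^{1/2}$. In both cases $C_0=\ell^{-2}$ suffices.

### B. Polynomial Inequalities

Let $p=\sum p_\alpha u^\alpha$ be a real polynomial of degree at most $N$. Suppose that $|p|\le A$ on a fraction $\beta$ of the volume of $B_\rho$. Then

$$\sup_{B_\rho}|p|\le A(4d/\beta)^N,\qquad |p_\alpha|\le A(C_d/\beta)^N\rho^{-|\alpha|}.\tag{3}$$

The first bound is the Remez inequality of Brudnyi and Ganzburg [15]. For the second, recall that a univariate polynomial of degree $N$ bounded by one on $[-1,1]$ has coefficients bounded by $(1+\sqrt2)^N$. Apply this in each variable on an inscribed cube.

If $p\not\equiv0$ and $Nh\le4$, the tube bound of Basu and Lerario [16, Thm. 1.1] gives

$$\operatorname{vol}\{u\in B_\rho:\operatorname{dist}(u,\{p=0\})\le h\}\le C_{d,\rho}Nh.\tag{4}$$

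The following local growth estimate is proved in the Appendix.

*Lemma 3:* Given $\beta,L,\rho>0$, there is $M'$, independent of $k$, such that every real polynomial $s$ of degree at most $4k$ satisfies

$$\sup_{B(u,L/k)}|s|\le M'|s(u)|$$

for all $u\in B_\rho$ outside a set of volume at most $\beta$.

## III. The Problem Statement

We use the sampling scheme and Gaussian position prior of [1, Sec. III]. The positions $x_1,\dots,x_q$ are independent $\mathcal N(0,I_d)$. Each sensor measures its position and the field $f$ there $r$ times, so that $n=qr$. The errors are independent, with distributions $\mathcal N(0,\sigma_v^2I_d)$ and $\mathcal N(0,\sigma_w^2)$. The field prior has covariance $\mathcal K$ with length scale $\sigma_x$. All hyperparameters are fixed, positive and known.

Throughout, $1\le r\le q$. Except in Corollary 14, $f$ is a fixed admissible field. We choose the unit of the field so that $\sigma_w=\sigma_v$, and put

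$$\tau=\sigma_v/\sqrt r,\qquad a=(1+\tau^2)^{-1/2}.$$

The averages $\bar x_j$ and $Y_j$ of the readings of sensor $j$ are sufficient statistics, and $x_j\mid\bar x_j\sim\mathcal N(a^2\bar x_j,a^2\tau^2I_d)$. Change coordinates by

$$u=x/a,\qquad U_j=a\bar x_j,\qquad F(u)=f(au),\qquad \ell=\sigma_x/a.$$

The pairs $(U_j,Y_j)$ are then independent copies of $(U,Y)$, where

$$Y=y_T(U),\qquad y_T(u)=F(u+\tau\xi)+\tau\zeta.\tag{5}$$

Here $U\in\mathbb R^d$ and $T=(\xi,\zeta)\in\mathbb R^{d+1}$ are independent and standard normal. Admissibility gives $|Y|\le C(1+|U|+|T|)^2$.

Let $\mathbf Y=(Y_j)$ and $K(\mathbf u)=(\mathcal K(u_i,u_j))$. The posterior density of the positions is proportional to $e^{-J/(2\tau^2)}$, where

$$J(\mathbf u)=\sum_j|u_j-U_j|^2+\tau^2\mathbf Y^\top(K(\mathbf u)+\tau^2I)^{-1}\mathbf Y+\tau^2\log\det\big(I+\tau^{-2}K(\mathbf u)\big).$$

*Definition 4:* A *nearly global mode* is a statistic $\hat{\mathbf u}$ whose log posterior density is within $q/k^3$ of the maximum. The associated *simple Laplace predictor* is

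$$\hat G(u)=\sum_j\mathcal K(u,\hat u_j)\big[(K(\hat{\mathbf u})+\tau^2I)^{-1}\mathbf Y\big]_j.$$

At an exact mode, this is the predictor given by (24) and (30) of [1].

We evaluate $\hat G-F$ at an independent target $U$. In the original coordinates, the target is distributed as the position estimate $a^2\bar x$ of one further sensor. Unless stated otherwise, $\mathbb E$ and $\mathbb P$ hold the data fixed.

## IV. The Mode as a Distance Minimizer

Put $R=\log k$ and $\Pi=\Pi_{4k}$, and let $\mathcal G=\{wp:\deg p\le4k\}$. The probability that $|U|>R$ or $|T|>R$ decays faster than every power of $k$.

For $|T|\le R$, the function $y_T$ satisfies the hypothesis of Lemma 2 with $A=Ce^{CR^2}$ and a fixed $C_0$. Since $(CR/\sqrt k)^{4k}=q^{-2+o(1)}$,

$$\sup_{B_{2R}}|G-\Pi G|\le1/q\quad\text{if }\|G\|^2\le Cq,\text{ or if }G=y_T\text{ with }|T|\le R.\tag{6}$$

Cauchy's estimate on the polydisc of radius $\sqrt k$, combined with (1), also gives

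$$\|\Pi y_T\|\le e^{O(k)}\qquad(|T|\le R).\tag{7}$$

By (2), $e_\alpha(u)^4\le\sigma^4\nu^{-|\alpha|}e^{(\nu-1)|u|^2/\ell^2}$ for $\nu>1$. Taking $\nu$ close to one shows that $\mathbb Ee_\alpha(U)^4$ decays geometrically in $|\alpha|$. Moreover, $\mathbb E(Y-F(U))^4\le C\tau^4$. Hence $G_0=\Pi_{C\log q}F$, with $C$ large, satisfies

$$\|G_0\|^2\le(\log q)^C,\qquad\mathbb E(Y-G_0(U))^4\le C\tau^4.\tag{8}$$

Let $\Delta_G(u,y)$ be the distance from $(u,y)$ to the graph of $G$, and abbreviate $\Delta_G(U,Y)$ to $\Delta_G$. Define

$$b=\min(1,k\tau),\qquad\psi_G=\min(\Delta_G,b)^2\,\mathbf 1_{\{|U|\le R\}},\qquad v=\inf_{\|G\|^2\le q/k^3}\mathbb E\Delta_G^2.$$

*Lemma 5:* Let $\hat P=\Pi\hat G$. W.h.p.,

$$\|\hat G\|^2\le Cq,\qquad\mathbb E\psi_{\hat P}\le C\tau^2.\tag{9}$$

If $r\le k^2$, then w.h.p. also

$$\mathbb E\psi_{\hat P}\le v+Ck^{-3}.\tag{10}$$

*Proof:* The middle term of $J(\mathbf u)$ is the minimum over $G\in\mathcal H$ of $\sum_j(Y_j-G(u_j))^2+\tau^2\|G\|^2$. At $\hat{\mathbf u}$, the minimizer is $\hat G$.

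Take a deterministic $G\in\mathcal H$ with $\mathbb E\Delta_G^2\le C$. Distance to a set is 1-Lipschitz, so $\Delta_G\le C+|U|+|Y|$. Let $(u_j,G(u_j))$ be a point of the graph nearest to $(U_j,Y_j)$. W.h.p. all $|u_j|\le C\log q$.

By (2), basis functions of degree above $(\log q)^3$ then contribute at most $\tau^2$ to the trace of $K(\mathbf u)$. The others contribute a matrix of rank at most $(\log q)^C$ and norm at most $q\sigma^2$. The log determinant in $J(\mathbf u)$ is thus at most $(\log q)^C$. At $\hat{\mathbf u}$ it is nonnegative. Definition 4 now gives

$$\sum_j\Delta_{\hat G}(U_j,Y_j)^2+\tau^2\|\hat G\|^2\le\sum_j\Delta_G(U_j,Y_j)^2+\tau^2\|G\|^2+3\tau^2q/k^3.\tag{11}$$

For $G=G_0$, the right side is at most $Cq\tau^2$ w.h.p., by (8) and Chebyshev's inequality. This proves the bound on $\|\hat G\|$. For $G$ within $k^{-3}$ of the infimum defining $v$, the right side is at most $q(v+Ck^{-3})$ w.h.p., because $\mathbb E\Delta_G^4\le C$.

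We pass to expectations by a covering argument, as is standard for regularized principal manifolds [17]. Changing $G$ by at most $h$ on $B_{R+1}$ changes $\psi_G$ by at most $2k\tau h$. For $h=C/q$, this is $o(\tau^2/k^3)$.

The ball of radius $C\sqrt q$ in $\mathcal G$ has a $(1/q)$-net with at most $\exp((\log q)^C)$ elements, and $0\le\psi_G\le k^2\tau^2$. By Hoeffding's inequality, w.h.p. the empirical and true means of $\psi_P$ differ by at most $\tau^2/k^3$ throughout this ball. Together with (6), this gives

$$\mathbb E\psi_{\hat P}\le q^{-1}\sum_j\Delta_{\hat G}(U_j,Y_j)^2+2\tau^2/k^3.$$

The remaining claims follow from (11). ∎

## V. Construction of Steep Competitors

In this section $r\le k^2$, so that $\tau\ge\sigma_v/k$. Given $P\in\mathcal G$, we construct steep graphs whose mean squared distance to the data is controlled by that of $P$. All error terms are uniform in $P$ and in the auxiliary parameters.

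### A. Sign Changes

For $|T|\le R$, write

$$S_T=P-\Pi y_T=ws_T,\qquad\eta=k^{-10}.$$

Let $\rho_T(u)$ be the least $\rho$ such that $S_T$ takes both a value $\ge\eta$ and a value $\le-\eta$ on $B(u,\rho)$. Set $\rho_T(u)=\infty$ if there is no such $\rho$.

*Lemma 6:* For $|U|\le R$ and $0<\rho\le1$,

$$\mathbb P\big(|T|\le R,\ \Delta_P\le\rho<\rho_T(U)\mid U\big)\le C(1+|U|)(\rho+\eta)/\tau.$$

*Proof:* Let $M_+$ and $M_-$ be the maximum and minimum of $P-y_T$ on $B(U,\rho)$. If $\Delta_P\le\rho$, then (5) shows that $|P-y_T|\le\Lambda\rho$ somewhere in this ball, where $\Lambda=C(1+|U|+|\xi|)$. Thus $M_+\ge-\Lambda\rho$ and $M_-\le\Lambda\rho$.

If also $\rho<\rho_T(U)$, then (6) gives $M_+<2\eta$ or $M_->-2\eta$. One of $|M_\pm|$ is therefore at most $\Lambda\rho+2\eta$. Given $(U,\xi)$, each of $M_\pm$ is normal with variance $\tau^2$. Bound its density by $1/\tau$ and average over $\xi$. ∎

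### B. Adding Hyperplanes

Let $m$ be an integer with $k^{3/4}\le m\le k$. Let $\theta$ be uniform on $[0,1]$ and independent of $(U,T)$. In the rest of this section, $u_1$ is the first coordinate of $u$. Define

$$Z=\Big\{\pm\log\frac m{m-i}:i=0,\dots,m-1\Big\},$$

$$W_\theta(u)=\prod_{z\in Z}(u_1-\theta-z),\qquad D_\theta(u)=\operatorname{dist}(u_1-\theta,Z),$$

and write $D=D_\theta(U)$.

The $2m-1$ points of $Z$ are at least $1/m$ apart. The gap following a point $z\in[0,\log m)$ is at most $2e^z/m$, and $t-\log m\le e^t/m$ for $t\ge\log m$. Also, the $j$th nearest point of $Z$ to any real number is at distance at least $(j-1)/(2m)$. Since $(2m-2)!/(2m)^{2m-2}\ge e^{-2m}$, these facts give

$$D_\theta(u)\le6e^{|u_1|}/m,\qquad|W_\theta(u)|\ge e^{-2m}D_\theta(u).\tag{12}$$

Put $\eta'=\eta^2e^{-2m}$. For $|u|\le R$, let $\chi_{T,\theta}(u)$ be the least $\rho\le1$ such that $S_TW_\theta$ takes both a value $\ge\eta'$ and a value $\le-\eta'$ on $B(u,\rho)$. If there is none, or if $|u|>R$, set $\chi_{T,\theta}(u)=k$. Define

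$$\Phi(T,\theta)=\mathbb E_U\,\chi_{T,\theta}(U)^2.$$

Finally, for $P=wp$ and $\lambda\ge1$, let $P^\lambda(u)=w(u)p(u/\lambda)$. This operation multiplies the coefficient of $e_\alpha$ by $\lambda^{-|\alpha|}$.

*Lemma 7:* (a) Suppose that $\lambda\in[1,2]$ and

$$k^{2m}\big(\|P^\lambda\|+q^{1/4}\big)\le\sqrt q.\tag{13}$$

Then $v\le\lambda^{d+2}\Phi(T,\theta)+o(k^{-2})$ for every $|T|\le R$ and every $\theta$.

(b) For every $P\in\mathcal G$,

$$\mathbb E[\Phi;\,|T|\le R]\le\mathbb E\min(\Delta_P,D)^2+\frac C{m^3\tau}+o(k^{-2}).$$

*Proof:* (a) Let

$$G(u)=A\,w(u)\,s_T(u/\lambda)\,W_\theta(u/\lambda),\qquad A=\frac k{\eta'\min_{B_{2R+2}}w}\le e^{3m}.$$

By (1), multiplication by one linear factor of $W_\theta(\cdot/\lambda)$ has norm at most $C\sqrt k$ on $\{wp:\deg p\le6k\}$. Hence (7) and (13) give

$$\|G\|\le(Ck)^m\|S_T^\lambda\|\le(C/k)^m\sqrt q.$$

In particular, $\|G\|^2\le q/k^3$, and so $v\le\mathbb E\Delta_G^2$.

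Since $G$ vanishes where $u_1=\lambda\theta$, we always have $\Delta_G\le|U|+|Y|+2$. The event $|U|+|Y|>k-2$ therefore contributes $o(k^{-2})$ to $\mathbb E\Delta_G^2$.

Outside that event, we claim that $\Delta_G\le\lambda\chi$, where $\chi=\chi_{T,\theta}(U/\lambda)$. This is clear if $\chi=k$. Otherwise, $G$ takes values $\ge k$ and $\le-k$ on $B(U,\lambda\chi)$, so it takes the value $Y$ there. The density of $U/\lambda$ is at most $\lambda^d$ times that of $U$, and (a) follows.

(b) Starting at $U$, move along the first coordinate to a nearest zero of $W_\theta$. Let $u_\pm$ be the two points on this line at distance $\eta$ from that zero. They do not depend on $T$. Within $\{|T|\le R\}$, we discard three events in turn.

1. The event that $|U|>R$ or $D>1/2$. Its probability is $O(k^{-6})$, since $\mathbb ED^8\le Cm^{-8}$.
2. The event that $|S_T(u_+)|<\eta$ or $|S_T(u_-)|<\eta$. Its probability is at most $C\eta/\tau$, by (6) and the density of $\zeta$.
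3. The event that $S_T(u_+)$ and $S_T(u_-)$ have opposite signs. In this case $s_T$ is not identically zero on the line, and one of its at most $4k$ roots there lies within $\eta$ of $Z+\theta$. Given $(U,T)$, this has probability at most $16km\eta$.

Since $\chi_{T,\theta}\le k$, these events contribute $O(k^{-4})$ to the expectation.

On the remaining event, the points $u_\pm$ and (12) show that $\chi_{T,\theta}(U)\le D+\eta$. If $\rho_T(U)\le D-\eta$, then $W_\theta$ has constant sign and modulus at least $e^{-2m}\eta$ on $B(U,\rho_T(U))$. In that case $\chi_{T,\theta}(U)\le\rho_T(U)$. In either case,

$$\chi_{T,\theta}(U)\le\min(\rho_T(U),D)+2\eta.$$

Next,

$$\min(\rho_T(U),D)^2\le\min(\Delta_P,D)^2+\int_0^D2\rho\,\mathbf 1_{\{\Delta_P\le\rho<\rho_T(U)\}}\,d\rho.$$

Condition on $(U,\theta)$ and apply Lemma 6. On the event $|U|,|T|\le R$, $D\le1/2$, the integral contributes at most $C\,\mathbb E[(1+|U|)(D^3+\eta)]/\tau$. By (12), this is at most $C/(m^3\tau)+o(k^{-2})$. ∎

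Take $P=0$, $\lambda=1$ and $m=\lfloor k/10\rfloor$. Then (13) holds, and the two parts of the lemma give

$$v\le C_1k^{-2}\tag{14}$$

for a constant $C_1$. The next lemma shows that the added hyperplanes yield a definite gain over any $P$.

*Lemma 8:* For every $P\in\mathcal G$,

$$\mathbb E\min(\Delta_P,D)^2\le\mathbb E\psi_P-cm/k^3+o(k^{-2}).$$

*Proof:* If $|U|\le R$ and $D\le b$, then $\min(\Delta_P,D)^2\le\psi_P$. The complementary event contributes $o(k^{-2})$, because $b\ge\min(1,\sigma_v)$ and $\mathbb ED^4\le Ck^{-3}$.

Fix $R_1$ with $\mathbb P(|U|\le R_1)=3/4$, and let $0<c_0\le1$. If $\rho_T(U)\le c_0/k$, then $s_T\not\equiv0$ has a zero within $c_0/k$ of $U$. By (4) and Lemma 6,

$$\mathbb P(|U|\le R_1,\ \Delta_P\le c_0/k)\le Cc_0+o(1).$$

For small $c_0$, the event $\{|U|\le R_1,\ \Delta_P>c_0/k\}$ thus has probability at least $1/2$.

For $|u|\le R_1$, the interval $[u_1-1,u_1]$ contains at least $cm$ points of $Z$. So, conditionally on this event, $D\le c_0/(2k)$ with probability at least $cm/k$. When both occur, $\psi_P-\min(\Delta_P,D)^2\ge3c_0^2/(4k^2)$. ∎

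## VI. Error Analysis

In the proofs of Proposition 9 and Theorems 10–12, we work on the event of Lemma 5.

### A. Squared Error Below the Threshold

We first show that the predictor uses almost all the norm that (9) allows.

*Proposition 9:* For each $\delta\in(0,1/5]$, there are $c_\delta>0$ and $R_0$ with the following property. If $r\le c_\delta k^2$, then w.h.p. no $P\in\mathcal G$ satisfies both

$$\|P\|\le q^{1/2-\delta}\quad\text{and}\quad\sup_{B_{R_0}}|P-\hat P|\le k^{-3}.$$

*Proof:* Suppose that such a $P$ exists. With $m=\lfloor\delta k/3\rfloor$ and $\lambda=1$, condition (13) holds. Lemma 7 gives

$$v\le\mathbb E\min(\Delta_P,D)^2+C/(m^3\tau)+o(k^{-2}).$$

When $|U|\le R_0-1$ and $D\le1$, replacing $P$ by $\hat P$ changes $\min(\Delta_P,D)$ by at most $k^{-3}$. Elsewhere we bound this minimum by $D$ and use (12). Lemma 8 for $\hat P$ and (10) then yield

$$0\le k^{-2}\Big(-c\delta+C\delta^{-2}\,\mathbb E\big[e^{2|U|};|U|>R_0-1\big]+C\delta^{-3}\sqrt r/k+o(1)\Big).$$

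This is impossible if $R_0$ is large and $c_\delta\le1$ is small. ∎

*Theorem 10:* Let $f$ be admissible and let $\hat{\mathbf u}$ be a nearly global mode.

(a) For each $\delta\in(0,1/2)$, there is $c>0$ such that $r\le ck^2$ implies, w.h.p.,

$$q^{1-\delta}\le\mathbb E\big(\hat G(U)-F(U)\big)^2\le Cq.$$

(b) There is $c>0$ with the following property. For each $\beta\in(0,1)$, there is a fixed radius $\rho$ such that, if $r\le ck^2$, then w.h.p. $|\hat G|>e^k$ on more than a fraction $1-\beta$ of $B_\rho$. In particular, $\hat G(U)-F(U)$ does not tend to zero in probability.

*Proof:* (a) The upper bound follows from $|\hat G|\le\sigma\|\hat G\|$ and (9).

If the lower bound fails, then $\mathbb E\hat G(U)^2\le Cq^{1-\delta}$. Put $\varepsilon=\delta/32$, $\rho=k^{1/2-\varepsilon}$ and $N=\lceil k/\varepsilon\rceil$. Write $\Pi_N\hat G=wp$. By Lemma 2, $|\hat G-wp|\le q^{-1/2+o(1)}$ on $B_\rho$.

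On this ball, $w$ and the density of $U$ are at least $e^{-O(k)}$. By Markov's inequality, $|p|\le q^{(1-\delta)/2+o(1)}$ on half of $B_\rho$. Thus (3) gives

$$|p_\alpha|\le q^{(1-\delta)/2+o(1)}\rho^{-|\alpha|}.$$

The polynomial $\hat P/w$ consists of the terms of $p$ with $|\alpha|\le4k$. By (1),

$$\|\hat P\|^2\le q^{1-\delta+o(1)}(4k/\rho^2)^{4k}=q^{1-\delta+8\varepsilon+o(1)}\le q^{1-\delta/2}.$$

This contradicts Proposition 9 with parameter $\delta/4$ and $P=\hat P$.

(b) Take $c$ and $R_0$ from Proposition 9 with $\delta=1/5$, and fix $\rho>R_0$. Suppose that $|\hat G|\le e^k$ on a fraction $\beta$ of $B_\rho$. By (3) and (6), the coefficients of $\hat P/w$ satisfy

$$|p_\alpha|\le C_\rho e^k(C_d/\beta)^{4k}\rho^{-|\alpha|}.$$

For $P=\Pi_{k/2}\hat P$, formula (1) gives $\|P\|\le q^{1/4+o(1)}\le q^{3/10}$. Moreover,

$$\sup_{B_{R_0}}|P-\hat P|\le(4k+1)^dC_\rho e^k(C_d/\beta)^{4k}(R_0/\rho)^{k/2}.$$

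If $\rho$ is large in terms of $\beta$ and $R_0$, the right side is below $k^{-3}$ for large $q$. This again contradicts Proposition 9. ∎

### B. Error at a Typical Target

Theorem 10 leaves open the possibility that large errors occur only in the outer part of the network. The next result excludes this for bounded $r$.

*Theorem 11:* Let $f$ be admissible, let $\hat{\mathbf u}$ be a nearly global mode, and let $r=o(k^2/(\log k)^6)$. Then

$$\sqrt r\,|\hat G(U)-F(U)|\to\infty$$

in probability, jointly over the data and $U$.

*Proof:* Fix $M,\beta>0$, and suppose that $\mathbb P(|\hat G(U)-F(U)|\le M\tau)\ge\beta$. We derive a contradiction for large $q$, using Section V with $P=\hat P$. We show that $\Phi$ is never much below $v$ and has mean about $v$, and then that it is well above $v$ with fixed positive probability.

Choose $\rho$ with $\mathbb P(|U|>\rho)\le\beta/2$. By (6), $\hat P/w$ is bounded by a constant on a fixed fraction of $B_\rho$. By (3), its coefficients are at most $e^{O(k)}$, so $\|\Pi_{k/2}\hat P\|\le q^{1/4+o(1)}$.

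Let $\varepsilon\in(0,1/2)$ be a constant to be chosen last. Put

$$\lambda=e^\varepsilon,\qquad m=\lfloor\varepsilon k/(5\log k)\rfloor.$$

Then $k^{2m}\le e^{2\varepsilon k/5}$, while (9) gives

$$\|\hat P^\lambda\|\le q^{1/4+o(1)}+Ce^{-\varepsilon k/2}\sqrt q.$$

Hence (13) holds. Lemma 7(a) and (14) show that, for all $|T|\le R$ and all $\theta$,

$$k^2(\Phi(T,\theta)-v)\ge-(d+2)C_1\varepsilon-o(1).\tag{15}$$

The assumption on $r$ implies $1/(m^3\tau)=o(k^{-2})$. Lemma 7(b), Lemma 8 and (10) therefore give

$$k^2\,\mathbb E[\Phi-v;\,|T|\le R]\le o(1).\tag{16}$$

Now choose $L$ with $\beta L^2/5\ge C_1+1$. By (6), $S_0=\hat P-\Pi F$ satisfies $|S_0|\le(M+1)\tau$ on a subset of $B_\rho$ of Gaussian measure at least $\beta/2$. Apply Lemma 3 to $s_0$. It provides a constant $M_1$ and a set $\mathcal U\subset B_\rho$ of Gaussian measure at least $\beta/4$ such that

$$|S_0|\le M_1\tau\quad\text{on }B(u,L/k),\qquad u\in\mathcal U.$$

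For $|\xi|\le1$ and $|T|\le R$, equations (5) and (6) give $S_T\le\tau(M_1+C_\rho-\zeta)$ on these balls. Thus $S_T$ is negative there whenever $T$ belongs to

$$\mathcal T=\{|\xi|\le1,\ 1\le\zeta-M_1-C_\rho\le2\}.$$

This bounded set has a probability $p_0>0$ that depends on neither $q$ nor $\varepsilon$.

If $T\in\mathcal T$, $u\in\mathcal U$ and $D_\theta(u)>L/k$, then $S_TW_\theta$ has no zero in $B(u,L/k)$. Hence $\chi_{T,\theta}(u)\ge L/k$. The condition on $\theta$ fails with probability at most $4mL/k=o(1)$. For $T\in\mathcal T$, it follows that

$$k^2\,\mathbb E_\theta\Phi(T,\theta)\ge\beta L^2/5\ge k^2v+1.$$

Combining this with (15) and (16) gives $p_0\le(d+2)C_1\varepsilon+o(1)$. This is false for sufficiently small $\varepsilon$. ∎

### C. Consistency Above the Threshold

*Theorem 12:* Let $f$ be admissible and let $\hat{\mathbf u}$ be a nearly global mode. If $r/k^2\to\infty$ and $r\le q$, then

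$$\hat G(U)-F(U)=O_p(r^{-1/2}),$$

jointly over the data and $U$.

*Proof:* Here $k\tau\to0$, so eventually $b=k\tau$. Fix $L\ge1$. By (9), the event

$$\mathcal A=\{|U|\le L,\ |T|\le L,\ \Delta_{\hat P}\le L\tau\}$$

has probability at least $1-C/L^2$ for large $q$.

Write $\hat P-\Pi F=ws$. On $\mathcal A$, there is $u'\in B(U,L\tau)$ with $|\hat P(u')-Y|\le L\tau$. By (5) and (6), $|s(u')|\le C_L\tau$.

Suppose that also $|s(U)|>C_L\tau$. Then $s^2-C_L^2\tau^2$ is a nonzero polynomial of degree at most $8k$ that vanishes within $L\tau$ of $U$. By (4), this happens with probability $O_L(k\tau)=o(1)$.

On the rest of $\mathcal A$, (6) gives $|\hat G(U)-F(U)|\le C_L\tau+2/q$. Since $L$ is arbitrary, the claim follows. ∎

### D. Comparison With Other Predictors

The predictor QDS 2 of [1, (33)], denoted by $G_Q$, applies Gaussian process regression to the pairs $(U_j,Y_j)$ with noise variance $\sigma_w^2$. A standard leave-one-out argument shows that it remains stable.

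*Proposition 13:* Let $f$ be admissible and $r\le q$. The mean of $(G_Q(U)-F(U))^2$ over the data and $U$ is at most $C/r+(\log q)^C/q$.

*Proof:* Take $q+1$ independent pairs, and let $A=K(U_1,\dots,U_{q+1})+\sigma_w^2I$. The $j$th training residual is $\sigma_w^2(A^{-1}\mathbf Y)_j$. The leave-one-out residual is $(A^{-1}\mathbf Y)_j/(A^{-1})_{jj}$ [18, Sec. 5.4.2]. Since $(A^{-1})_{jj}\ge1/(\sigma^2+\sigma_w^2)$, the latter is at most $C$ times the former in modulus.

The squared training residuals sum to at most $\sum_j(Y_j-G_0(U_j))^2+\sigma_w^2\|G_0\|^2$. By exchangeability and (8), the mean of $(Y-G_Q(U))^2$ obeys the stated bound. Finally, $\mathbb E(Y-F(U))^2\le C/r$. ∎

*Corollary 14:* Draw $f$ from the prior, let $\hat{\mathbf u}$ be a nearly global mode, and let $\mu$ be the exact posterior predictive mean. The following limits hold in probability.

(a) If $r=o(k^2)$, then $\log\mathbb E(\hat G(U)-\mu(U))^2/\log q\to1$.

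(b) If $r$ is bounded, then $|\hat G(U)-\mu(U)|\to\infty$.

(c) If $r/k^2\to\infty$ and $r\le q$, then $\hat G(U)-\mu(U)\to0$.

*Proof:* Almost every field is admissible, so dominated convergence lets us integrate the preceding theorems over the prior. By Jensen's inequality, $\mu(U)$ has unconditional second moment at most $\sigma^2$. Parts (a) and (b) follow from Theorems 10 and 11.

For (c), clip $\hat G$ to $[-M,M]$. By Theorem 12, the Bayes risk of the clipped predictor tends to zero as $q\to\infty$ and then $M\to\infty$. The Bayes risk of $\mu$ is no larger. Hence both $\mu(U)-F(U)$ and $\hat G(U)-F(U)$ tend to zero in probability. ∎

*Remark 15:* The simple Laplace variance [1, (31)] never exceeds $\sigma^2$. For bounded $r$, Theorem 11 therefore shows that an interval of any fixed number of reported standard deviations about $\hat G(U)$ has coverage tending to zero.

## VII. Conclusion

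In the isotropic Gaussian model with $r\le q$, the number of repetitions that the simple Laplace predictor needs for consistency at a random target has order $(\log q/\log\log q)^2$. Below that order, its squared error averaged over the target grows almost linearly in $q$. The $O(n^{-1})$ bound of [1], which concerns a fixed network, thus cannot be made uniform in the number of sensors. In that regime, not even a bounded mean square error is possible.

These results are asymptotic and do not conflict with the small-network experiments in [1]. They do not cover local modes far below the maximum, or the higher-order Laplace corrections of [1]. We have not determined a sharp threshold constant, the averaged squared error above the threshold, or whether the factor $(\log k)^6$ in Theorem 11 can be removed.

## Appendix

### A. Proof of Lemma 3

Put $N=4k$ and assume $s\not\equiv0$. First consider a nonzero real univariate polynomial $p$ of degree at most $N$, with complex roots $z_i$. The inequality $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ gives

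$$\log\left|\frac{p(x+z)}{p(x)}\right|\le|z|\left|\frac{p'(x)}{p(x)}\right|+\frac{|z|^2}2\sum_i|x-z_i|^{-2}.$$

For $t>0$, the set of real $x$ with $|p'(x)/p(x)|>tN$ has length at most $C/t$, with $C$ absolute [19, Sec. 7.2].

To control the sum, remove intervals of radius $1/(tN)$ about the points $\operatorname{Re}z_i$. Their total length is at most $2/t$. The integral of the sum over the remaining set is at most $2tN^2$. The sum is therefore at most $t^2N^2$ outside a set of length $4/t$.

Apply these bounds to $s$ on lines parallel to a unit vector $\omega$. Outside a set of $u\in B_\rho$ of volume at most $C_\rho/t$,

$$|s(u+z\omega)|\le|s(u)|\exp\big(tN|z|+t^2N^2|z|^2/2\big)\qquad\text{for all }z\in\mathbb C.\tag{17}$$

Choose $t=2C_\rho/\beta$. By Fubini's theorem and Markov's inequality, for $u\in B_\rho$ outside a set of volume at most $\beta$, (17) holds for at least half of the directions $\omega$.

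Fix such a point $u$, and write $s(u+h)=\sum_jH_j(h)$, with $H_j$ homogeneous of degree $j$. Cauchy's estimate on $|z|=z_0=16dL/k$ gives

$$|H_j(\omega)|\le M''|s(u)|z_0^{-j}$$

for those directions, where $M''$ depends only on $t$, $d$ and $L$. By homogeneity, this bound holds on half of the unit ball. By (3), it holds on the whole unit ball with an extra factor $(8d)^j$.

Consequently, $|H_j(h)|\le2^{-j}M''|s(u)|$ for $|h|\le L/k$. Summing over $j$ proves the lemma with $M'=2M''$. ∎
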